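\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\FAN}{\texttt{FAN}}
\newcommand{\Z}{\mathcal{Z}}

\title{A Short Proof of Feasibility for Fair Abstention without Harm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that hands some cases to a human can sometimes be made fair at no
cost in accuracy to any group. Yin, Ton, Guo, Yao, Liu and Liu gave a closed-form
condition for when this is possible under demographic parity. Their proof
eliminates variables one at a time from a system in ten real unknowns. We give a
direct proof that tracks one number per group. The acceptance rates available to a
group form an explicit interval, and the condition says that no two of these
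intervals are farther apart than the permitted disparity. The argument covers any
number of groups and constructs a solution. Like the original proof, it allows
real proportions of a group to receive each decision. We show that the theorem has
to be read this way: with binary decisions the condition is necessary but not
sufficient. The same argument gives the exact criterion for that case too.
\end{abstract}

\section{Introduction}

Human review is scarce, so the designer of an abstaining classifier needs to know
how much of it a fairness target will require. The \FAN{} framework of Yin et
al.~\cite{yin} poses this as the feasibility of an integer program (IP) that limits
the disparity between groups, the abstention rate of each group, and the error
rate of each group. Its main theorem \cite[Theorem~4.1]{yin} describes feasibility
under Demographic Parity (DP) by one inequality for each pair of groups.

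The proof in \cite[Appendix~D]{yin} first shows that abstention on negative samples
can be avoided. It then writes the constraints for two groups in ten real unknowns
and eliminates them through nine displayed systems. The passage from pairs of
groups to all groups is asserted without an argument, and integrality is not
discussed. We replace this computation by a proof with the following properties.

\begin{itemize}
\item \textbf{No Elimination}: Two counting inequalities give necessity, and one
explicit assignment gives sufficiency. No outside result is used. The whole proof
is in Appendices~\ref{app:lem} and~\ref{app:main}.
\item \textbf{Any Number of Groups}: One formula chooses the acceptance rates of
all groups at once.
\item \textbf{Exact Treatment of Integrality}: The theorem is true for real
proportions, the setting of its original proof, and we prove it there for all
parameter values. Read literally for binary variables, its ``if'' direction is
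false (Example~\ref{ex:integer}). Theorem~\ref{thm:integer} gives the correct
statement.
\end{itemize}

\subsection{Related Work}

\textbf{Fair Classification.} Zhao and Gordon~\cite{zhao} observe that a group's
acceptance rate differs from its base rate by at most its error rate. They deduce
that under exact DP the error rates of two groups sum to at least the gap between
their base rates. Our two counting inequalities are this observation with an
abstention term added. Xian, Yin and Zhao~\cite{xian} compute the least overall
error under approximate DP by fixing each group's output distribution and treating
the groups separately, and we use the same decomposition. Moving an acceptance
rate by changing some of the true labels is the ``massaging'' of Kamiran and
Calders~\cite{kamiran}. These results do not involve abstention.

\textbf{Abstaining Classifiers.} Madras, Pitassi and Zemel~\cite{madras} encourage
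fairness in a deferring classifier through a penalty. Schreuder and
Chzhen~\cite{schreuder} find the optimal classifier under DP with prescribed
abstention rates. They measure parity only on the samples that receive a
prediction, and they place no bound on the error of each group.

The closest work is \cite{yin}. The model and the feasibility condition are theirs,
and we know of no other proof of the condition. Our contribution is the short proof
and the correction for binary decisions. The step that combines the groups is the
standard argument for Helly's theorem on the line.

\section{Preliminaries and Overview}

A finite dataset is divided into groups $z\in\Z$ of sizes $N_z\ge1$. A sample is
\emph{qualified} if its label is $1$ and \emph{unqualified} if its label is $0$.
Let $\tau_z$ be the qualified fraction of group $z$. For each sample, the IP of
\cite{yin} chooses one bit that says whether to abstain and one that says whether
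to flip the prediction of a baseline classifier. Flips are unrestricted, so each
sample can independently be \emph{accepted}, \emph{rejected} or \emph{deferred}
(abstained on). An \emph{error} is a qualified sample that is rejected or an
unqualified sample that is accepted.

The baseline therefore matters only through its group error rates $e_z$. With a
slack $\eta_z$, these set the error limits $e'_z=(1+\eta_z)e_z$, which lie in
$[0,1]$ as in \cite{yin}. The other parameters are the abstention limits
$\delta_z\in[0,1]$ and the permitted disparity $\varepsilon\ge0$.

\section{Method}

\subsection{Problem Formulation}

Let $p_z$, $a_z$ and $m_z$ be the fractions of the whole group $z$ that are
accepted, deferred and in error. Under DP, the constraints of the program
IP-Main in \cite{yin} are, for all $z,z'\in\Z$,
\begin{align}
|p_z-p_{z'}|&\le\varepsilon, \tag{\textbf{Disparity}}\label{c:dp}\\
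a_z&\le\delta_z, \tag{\textbf{Abstention Rate}}\label{c:ab}\\
m_z&\le e'_z(1-a_z). \tag{\textbf{No Harm}}\label{c:nh}
\end{align}

\textbf{Real Proportions.} An \emph{assignment} splits the qualified mass $\tau_z$
and the unqualified mass $1-\tau_z$ of each group into accepted, rejected and
deferred parts of nonnegative real size. These parts are the unknowns $r^z$ in the
proof in \cite{yin}. The problem is \emph{feasible} if some assignment meets the
three constraints.

\textbf{Binary Decisions.} An assignment is \emph{integral} if every part in group
$z$ is a multiple of $1/N_z$, that is, if it comes from one decision per sample.
The problem is \emph{integrally feasible} if some integral assignment meets the
three constraints.

\subsection{Two-Step Argument}

Only \eqref{c:dp} links different groups, and it depends only on their acceptance
rates. Define
\begin{equation}\label{eq:ends}
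\ell_z=\tau_z-\delta_z-e'_z(1-\delta_z),\qquad u_z=\tau_z+e'_z ,
\end{equation}
so that $\ell_z\le\tau_z\le u_z$.

\textbf{Step I: One Group.} The other two constraints allow exactly the acceptance
rates in $[\ell_z,u_z]\cap[0,1]$ (Lemma~\ref{lem:interval}).

\textbf{Step II: All Groups.} We take the smallest right endpoint $t$ of these
intervals and give each group its available rate nearest to $t$.

\section{Theoretical Analysis: Feasibility and Integrality}

\textbf{For which parameters can the three constraints be met together? What
changes when each sample must receive a single decision?} We answer these questions
in turn. The proofs are in Appendix~\ref{app:proof}.

\subsection{Feasibility}

\begin{thm}[Feasibility under DP; {\cite[Theorem~4.1]{yin}}]\label{thm:main}
The problem is feasible if and only if, for all $\bar z,\underline z\in\Z$ with
$\tau_{\bar z}\ge\tau_{\underline z}$,
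\begin{equation}\label{eq:main}
\delta_{\bar z}\ \ge\ 1-
\frac{1+\varepsilon+e'_{\underline z}-\tau_{\bar z}+\tau_{\underline z}}
{1-e'_{\bar z}} .
\end{equation}
When $e'_{\bar z}=1$, the inequality is read with its denominator cleared.
\end{thm}

Condition \eqref{eq:main} is a rearrangement of
$\ell_{\bar z}\le u_{\underline z}+\varepsilon$. This explains why it does not
contain $\delta_{\underline z}$: deferring samples helps a group to lower its
acceptance rate, and never helps to raise it.

\begin{ex}
Let $\tau_1=0.7$, $\tau_2=0.4$, $e'_1=e'_2=0.1$ and $\varepsilon=0.05$. Group $2$
can rise to $u_2=0.5$, and group $1$ can descend to $\ell_1=0.6-0.9\,\delta_1$. The
problem is feasible exactly when $\delta_1\ge1/18\approx0.056$, in agreement with
\cite[Example~4.2]{yin}.
\end{ex}

The companion results for Equal Opportunity and Equalized Odds
\cite[Theorems~4.3 and~4.4]{yin} state that those programs are always feasible. As
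\cite[Appendix~C]{yin} remarks, it suffices to output the true labels.

\subsection{Integrality}

Let $\delta^\circ_z=\lfloor N_z\delta_z\rfloor/N_z$, and let $\ell^\circ_z$ be
$\ell_z$ with $\delta^\circ_z$ in place of $\delta_z$. Put $N_{\min}=\min_zN_z$ and
\[
R_z=[\ell^\circ_z,u_z]\cap\{0,\,1/N_z,\,2/N_z,\,\dots,\,1\}.
\]
This set is nonempty because it contains $\tau_z$.

\begin{thm}[Feasibility under DP with Binary Decisions]\label{thm:integer}\leavevmode
\begin{enumerate}
\item[(a)] The problem is integrally feasible if and only if some closed interval
of length $\varepsilon$ meets every $R_z$.
\item[(b)] For $\varepsilon\ge1/N_{\min}$, this holds if and only if
$\min R_z\le\max R_{z'}+\varepsilon$ for all $z,z'\in\Z$.
\item[(c)] The condition of Theorem~\ref{thm:main} is necessary for integral
feasibility. If it holds, the problem is integrally feasible with
$\varepsilon+3/N_{\min}$ in place of $\varepsilon$ and the same $\delta_z$ and
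$e'_z$.
\end{enumerate}
\end{thm}

Part (c) shows that \eqref{eq:main} remains accurate for the IP when the groups are
large. Some correction is unavoidable, as the next example shows.

\begin{ex}\label{ex:integer}
Let $\delta_z=\eta_z=0$, and let the baseline make one error in each group. Then
the number accepted in a group is within one of the number qualified.

a) Take groups of sizes $4$ and $5$, each with two qualified samples. The intervals
$[\frac14,\frac34]$ and $[\frac15,\frac35]$ overlap, so \eqref{eq:main} holds for
every $\varepsilon\ge0$. The sets $R_z$ are $\{\frac14,\frac12,\frac34\}$ and
$\{\frac15,\frac25,\frac35\}$, so the IP has no solution when $\varepsilon<1/20$.

b) Take groups of sizes $6,10,15$ with $3,5,6$ qualified samples, and
$\varepsilon=0$. The sets $R_z$ are $\{\frac13,\frac12,\frac23\}$,
$\{\frac25,\frac12,\frac35\}$ and $\{\frac13,\frac25,\frac7{15}\}$. Any two have a
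common point, but all three do not. For small $\varepsilon$, the IP can thus be
solvable for every pair of groups and still have no solution.
\end{ex}

\section{Conclusion}

The abstention and no-harm constraints confine each group's acceptance rate to an
interval, and DP asks for nearby points in these intervals. This gives the
feasibility theorem of \cite{yin} without variable elimination. Restricting each
interval to the multiples of $1/N_z$ settles the integer program as well.

\appendix
\section{Proof}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:interval}}\label{app:lem}

\begin{lem}\label{lem:interval}
Let $p\in[0,1]$. Group $z$ has an assignment with acceptance rate $p$ that
satisfies \eqref{c:ab} and \eqref{c:nh} if and only if $\ell_z\le p\le u_z$.
\end{lem}

\begin{proof}
We drop the subscript $z$. Suppose the assignment exists. An accepted sample is
qualified or is an error. A qualified sample is accepted, is deferred or is an
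error. Hence
\[
p-\tau\le m\le e',\qquad
\tau-p\le a+m\le a+e'(1-a)\le\delta+e'(1-\delta),
\]
where the last step uses $a\le\delta$ and $e'\le1$. Thus $\ell\le p\le u$.

Conversely, let $\ell\le p\le u$. Start by accepting the qualified and rejecting
the unqualified.
\begin{itemize}
\item If $p\ge\tau$, also accept unqualified mass $p-\tau\le1-\tau$. Then $a=0$ and
$m=p-\tau\le e'$.
\item If $p<\tau$, withdraw acceptance from qualified mass $\tau-p\le\tau$. Defer
$a=\min\{\delta,\tau-p\}$ of it and reject the rest. Then either $m=0$, or
$a=\delta$ and $m=\tau-p-\delta\le e'(1-\delta)$ because $p\ge\ell$.
\end{itemize}
In each case both constraints hold.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\ell_z=(1-\delta_z)(1-e'_z)-1+\tau_z$, clearing the denominator turns
\eqref{eq:main} into $\ell_{\bar z}\le u_{\underline z}+\varepsilon$. When
$\tau_{\bar z}<\tau_{\underline z}$ this inequality is automatic, because
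$\ell_z\le\tau_z\le u_z$. So the condition of the theorem is
\begin{equation}\label{eq:pair}
\ell_z\le u_{z'}+\varepsilon\qquad\text{for all }z,z'\in\Z .
\end{equation}

If the problem is feasible, Lemma~\ref{lem:interval} gives
$\ell_z\le p_z\le p_{z'}+\varepsilon\le u_{z'}+\varepsilon$.

Conversely, assume \eqref{eq:pair} and set
\[
t=\min\{1,\ \min_z u_z\},\qquad p_z=\max\{t,\ell_z\}.
\]
Then $p_z\in[\ell_z,u_z]\cap[0,1]$, so Lemma~\ref{lem:interval} realizes $p_z$ in
group $z$. By \eqref{eq:pair} and $\ell_z\le1$, every $p_z$ lies in
$[t,t+\varepsilon]$, so \eqref{c:dp} holds as well. \qed

\subsection{Proof of Theorem~\ref{thm:integer}}

(a) For an integral assignment, $a_z\le\delta_z$ is equivalent to
$a_z\le\delta^\circ_z$. Lemma~\ref{lem:interval}, applied with $\delta^\circ_z$,
therefore puts $p_z$ in $R_z$. Conversely, for $p\in R_z$ the assignment built in
that lemma is integral, since $p$, $\tau_z$ and $\delta^\circ_z$ are multiples of
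$1/N_z$. So $R_z$ is exactly the set of rates that group $z$ can attain integrally.
Finally, \eqref{c:dp} says that the chosen rates lie in a closed interval of length
$\varepsilon$.

(b) Necessity follows from (a). For sufficiency, let $t=\min_z\max R_z$, and let
$p_z$ be the least element of $R_z$ that is at least $t$. If $p_z=\min R_z$, then
$p_z\le t+\varepsilon$ by hypothesis. Otherwise $p_z-1/N_z$ belongs to $R_z$ and is
less than $t$, so $p_z<t+1/N_z\le t+\varepsilon$. Hence $[t,t+\varepsilon]$ meets
every $R_z$.

(c) Integral feasibility implies feasibility, which gives necessity. If the
condition holds, take a feasible assignment from Theorem~\ref{thm:main}, with rates
$p_z\in[\ell_z,u_z]\cap[0,1]$. We have
\[
\ell^\circ_z=\ell_z+(1-e'_z)(\delta_z-\delta^\circ_z)\le p_z+1/N_z .
\]
Now $\min R_z$ is $\max\{0,\ell^\circ_z\}$ rounded up to a multiple of $1/N_z$, and
$\max R_z$ is $\min\{1,u_z\}$ rounded down. So $\min R_z\le p_z+2/N_z$ and
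$\max R_z\ge p_z-1/N_z$. It follows that
$\min R_z\le\max R_{z'}+\varepsilon+3/N_{\min}$ for all $z,z'$, and (b) applies with
disparity $\varepsilon+3/N_{\min}$. \qed

\end{document}
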